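# Generalized derivatives of every order for probability functions of random inequality systems under a rank condition

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 49J52, 52B11.

*Key words and phrases.* Probabilistic constraint, Clarke subdifferential, Mordukhovich subdifferential, generalized Hessian, semismoothness, recursively regular triangulation.

**Abstract.** We study the probability that a random vector with a $C^{k-1}$ density satisfies finitely many parameter-dependent $C^k$ inequalities. Neither convexity nor boundedness is required. We assume that any $k$ or fewer active gradients are linearly independent and that a tail condition holds. We prove that the derivative of order $k-1$ of the probability function is locally Lipschitz and semismooth, compute its directional derivatives, and estimate its Bouligand and Clarke Jacobians in terms of triangulations of the active gradients. The case $k=1$ contains the subdifferential theorem of van Ackooij and Henrion. Under their hypotheses it gives equality in their inclusion and an estimate for the Mordukhovich subdifferential which need not be convex. For linear Gaussian systems with constant nonzero rows and variable right-hand side, the local order of smoothness and the Bouligand Jacobian are determined exactly.

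## 1 Introduction

This paper is about the function

$$\varphi(x):=\mathbb P(g(x,\xi)\le 0),\tag{1}$$

where the decision $x$ varies in an open set $U\subseteq\mathbb R^n$, $\xi$ is a random vector in $\mathbb R^m$, and $g=(g_1,\dots,g_p)$. We fix an integer $k\ge1$ and assume throughout that

$$g:U\times\mathbb R^m\to\mathbb R^p\text{ is of class }C^k,\qquad \xi\text{ has a density }f\text{ of class }C^{k-1}.\tag{2}$$

Derivatives of $\varphi$ are needed whenever it occurs as an objective or constraint. The classical gradient formulae [16, 17, 19, 20] use surface or volume integrals and concern bounded feasible sets. In the unbounded case some control at infinity is indispensable [3, Proposition 2.2].

Our starting point is a theorem of van Ackooij and Henrion [4, Theorem 3.1]. Suppose that $\xi$ is centered nondegenerate Gaussian, that $g$ is $C^1$ and convex in its second argument $z$, that $g(\bar x,0)<0$, and that $\nabla_xg$ grows at most exponentially in $z$. Then $\varphi$ is Lipschitz near $\bar x$, and its Clarke subdifferential is contained in the integral over the unit sphere of a convex hull taken over the active constraints. If active gradients are pairwise independent for all $x$ near $\bar x$, then $\varphi$ is continuously differentiable there [4, Corollary 4.1].

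This theorem was extended to nonsmooth $g$, infinite-dimensional decisions and faster growth in [13], and to other distributions and constraint structures in [6, 7]. Exact formulae for the Clarke subdifferential were derived in [2, 12] with a view to optimal control. All these results are of first order. Moreover, in finite dimensions a set-valued integral over the sphere is convex when $m\ge2$, by Lyapunov's theorem. An upper estimate of this form therefore cannot separate the Mordukhovich subdifferential from Clarke's. A nonconvex estimate is given in [4, Theorem 6.1] for linear systems with a constant matrix.

Beyond first order, there are sufficient conditions for $\varphi$ to be twice continuously differentiable [5] or to have a Lipschitz gradient [1]. Singular Gaussian distribution functions are $C^\infty$ under the linear independence constraint qualification [14]. These results do not describe the kinks which the derivatives of $\varphi$ have in general.

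**Example 1.1** *Let $\xi$ be standard Gaussian in $\mathbb R^2$, let $N$ be the standard normal distribution function, and put $\varphi(x)=\mathbb P(\xi_1\le x_1,\ \xi_2\le x_2,\ \xi_1+\xi_2\le x_3)$. Then*

$$\varphi(x)=N(x_1)N(x_2)-\tfrac1{4\pi}\max\{x_1+x_2-x_3,0\}^2+o(\|x\|^2).$$

*Thus $\varphi$ is not twice differentiable at $0$, although the rows are pairwise independent. The two branches correspond to a feasible set with one vertex, with active set $\{1,2\}$, or with two vertices, with active sets $\{1,3\}$ and $\{2,3\}$. These are the two triangulations of the cone spanned by the rows.*

Our main result, Theorem 3.1, shows that this mechanism governs nonlinear systems at every order. Suppose that any $k$ or fewer active gradients are independent and that the tail condition of Definition 2.1 holds. Then $D^{k-1}\varphi$ is locally Lipschitz and semismooth, with explicit directional derivatives. Its Clarke Jacobian is estimated by an integral of convex hulls taken over the *recursively regular triangulations* [15] of the active gradients. Its Bouligand Jacobian satisfies a finer, directional estimate. A triangulation of parallel, equally oriented vectors is just a choice of one of them, so the theorem of [4] is contained in the case $k=1$. For $k=2$ we obtain semismoothness of $\nabla\varphi$ and an estimate of the generalized Hessian, the objects used by nonsmooth Newton methods [18].

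To our knowledge, the description of these Jacobians and the semismoothness are new for all $k\ge2$. We do not claim novelty for the Lipschitz continuity of $\nabla\varphi$ as such. Nonsmooth $g$, infinite systems and infinite-dimensional decisions are not considered.

Section 2 collects the tools and Section 3 proves the main result. Section 4 treats differentiability and the case $k=1$. Section 5 gives exact results for linear Gaussian systems with a constant matrix. Section 6 shows that the Clarke estimate is attained at every order.

## 2 Preliminaries

### 2.1 Generalized derivatives

We write $\mathbb B$ for a closed unit ball, $\operatorname{Co}$ for the convex hull and $\mathcal H^d$ for Hausdorff measure. For a locally Lipschitz map $\Phi$ between finite-dimensional spaces, the Bouligand and Clarke Jacobians [10] are

$$\partial^B\Phi(x):=\{\lim D\Phi(x_s)\mid x_s\to x,\ \Phi\text{ differentiable at }x_s\},\qquad \partial^c\Phi(x):=\operatorname{Co}\partial^B\Phi(x).$$

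The map is *semismooth* at $x$ if, for each $h$, the vectors $Mh'$ with $M\in\partial^c\Phi(x+th')$ have a limit as $t\downarrow0$ and $h'\to h$. In that case the directional derivative $\Phi'(x;h)$ exists and equals this limit [18, Proposition 2.1].

For scalar $\Phi$, the Mordukhovich subdifferential $\partial^M\Phi(x)$ consists of the limits of Fréchet subgradients at points $x_s\to x$. We regard derivatives of order $l$ as $l$-linear forms, the last argument being the direction of the last differentiation.

### 2.2 Faces, weights and the tail condition

Put $a_j:=\nabla_zg_j$ and $c_j:=\nabla_xg_j$, and let

$$K(x):=\{z\mid g(x,z)\le0\},\qquad \mathcal I(x,z):=\{j\mid g_j(x,z)=0\}.$$

For $I\subseteq\{1,\dots,p\}$, let $J_I$ be the square root of the Gram determinant of $(a_i)_{i\in I}$, with $J_\emptyset=1$. The following condition extends the rank-2 constraint qualification of [4]:

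$$J_I(x,z)>0\quad\text{whenever } z\in K(x),\ I\subseteq\mathcal I(x,z),\ |I|\le k.\tag{RkCQ}$$

For $b\in\mathbb R^p$ define the face

$$F_I(x,b):=\{z\mid g(x,z)\le b,\ g_i(x,z)=b_i\ (i\in I)\}.$$

Let $\nu_I^{x,b}$ be the measure $J_I^{-1}\mathcal H^{m-|I|}$ restricted to $F_I(x,b)\cap\{J_I>0\}$. It is zero if $|I|>m$. We omit $b$ when $b=0$.

On the open set $\{J_I>0\}$, let $V_I^h$ be the vector in $\operatorname{span}\{a_i\mid i\in I\}$ with $\langle a_i,V_I^h\rangle=-\langle c_i,h\rangle$ for $i\in I$. Put

$$d_{I,j}^h:=\langle c_j,h\rangle+\langle a_j,V_I^h\rangle.$$

Thus $V_I^h$ is the normal velocity of the face when $x$ moves in direction $h$, and $d_{I,j}^h$ is the rate of change of $g_j$ along this motion. In particular $d_{I,j}^h=0$ for $j\in I$.

We define *weights* $w_I^l(x,z)$ on $\{J_I>0\}$, whose values are $l$-linear forms on $\mathbb R^n$. Let $w_\emptyset^0:=f$, let $w_\emptyset^l:=0$ for $l\ge1$, and let $w_I^l:=0$ for $|I|>l$. For $l<k$ and $1\le|I|\le l+1$, set

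$$w_I^{l+1}[\cdot,h]:=(D_xw_I^l[\cdot])h+\operatorname{div}_z\big(w_I^l[\cdot]V_I^h\big)-\sum_{j\in I}d^h_{I\setminus\{j\},j}\,w^l_{I\setminus\{j\}}[\cdot].\tag{3}$$

For $l\ge1$, $w_I^l$ is of class $C^{k-l}$. In vector and matrix notation, with the divergence taken entrywise, the first weights are

$$w^1_{\{j\}}=-fc_j,\qquad w^2_{\{j\}}=-f\nabla^2_{xx}g_j+\operatorname{div}_z\Big(f\,c_jc_j^T\otimes\frac{a_j}{\|a_j\|^2}\Big),$$

$$w^2_{\{i,j\}}=f\Big(c_ic_j^T+c_jc_i^T-\langle a_i,a_j\rangle\Big(\frac{c_ic_i^T}{\|a_i\|^2}+\frac{c_jc_j^T}{\|a_j\|^2}\Big)\Big).$$

By induction, $w_I^l=\sum_{|\alpha|\le l-|I|}\omega^l_{I,\alpha}\,\partial^\alpha f$. The coefficients $\omega^l_{I,\alpha}$ are polynomials in the derivatives of $g$ of orders $1,\dots,l$ and in the $J_{I'}^{-2}$ with $I'\subseteq I$. Put

$$W_I:=\sum_{l=|I|}^k\ \sum_{|\alpha|\le l-|I|}\|\omega^l_{I,\alpha}\|\sum_{\alpha'\le\alpha}|\partial^{\alpha'}f|.$$

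For $k=1$ this is simply $W_{\{j\}}=f\|c_j\|$.

**Definition 2.1** *The tail condition holds on $U$ if*

$$\tau(R):=\sup_{x\in U}\sum_{1\le|I|\le k}\int_{\|z\|\ge R}W_I\,d\nu_I^x\longrightarrow0\qquad(R\to\infty).$$

This is trivially true if the sets $K(x)$ are uniformly bounded. The next lemma covers unbounded systems.

**Lemma 2.1** *Let $\xi$ be nondegenerate Gaussian and let $\bar x\in U$. In each of the following cases, (RkCQ) and the tail condition hold on a neighbourhood of $\bar x$.*

1. *We have $k=1$, the $g_j(x,\cdot)$ are convex, $g(\bar x,z_0)<0$ for some $z_0$, and $\sup_{x\in U}\|c_j(x,z)\|\,\|z\|^mf(z)\to0$ as $\|z\|\to\infty$ for every $j$.*
2. *(RkCQ) holds on $U$ and $g$ is of class $C^{k'}$, where $k'=\max\{k,2\}$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $C_\varepsilon e^{\varepsilon\|z\|^2}$ bounds the derivatives of $g$ of orders $1,\dots,k'$ on $U\times\mathbb R^m$, and bounds $1/J_I$ on $F_I(x)$ for all $x\in U$ and $|I|\le k$.*
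3. *(RkCQ) holds on $U$ and $g$ is polynomial.*

**Proof.** In case 1, shrink $U$ so that $g_j(x,z_0)\le-\kappa<0$ for all $j$ and all $x\in U$. Convexity gives

$$\langle a_j(x,z),z-z_0\rangle\ge\kappa\qquad(z\in F_{\{j\}}(x)),\tag{4}$$

which proves (R1CQ). The radial projection $z\mapsto(z-z_0)/\|z-z_0\|$ is injective on $F_{\{j\}}(x)$ and has Jacobian $\langle a_j,z-z_0\rangle/(\|a_j\|\,\|z-z_0\|^m)$. Hence

$$\int\|z-z_0\|^{-m}\,d\nu^x_{\{j\}}\le\kappa^{-1}\mathcal H^{m-1}(\mathbb S^{m-1}),$$

and the tail condition follows.

In case 2, we have $J_I\le J_{I'}\prod_{j\in I\setminus I'}\|a_j\|$ for $I'\subseteq I$. Therefore $W_I\le Ce^{-\kappa\|z\|^2}$ on $F_I(x)$, with $C,\kappa>0$ independent of $x$. It remains to bound the area of the faces.

Given $R\ge1$, let $L\ge1$ bound $1/J_I$ on $F_I(x)\cap R\mathbb B$, and also the operator norms of $D_zg_I$ and $D^2_zg_I$ on $(R+1)\mathbb B$. For $z_0\in F_I(x)\cap R\mathbb B$, the smallest singular value of $M:=D_zg_I(x,z_0)$ is at least $L^{-k}$. Put $r:=L^{-k-1}/2$. Any two points $z,z'\in F_I(x)\cap(z_0+r\mathbb B)$ satisfy

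$$\|M(z-z')\|\le Lr\|z-z'\|=\tfrac12L^{-k}\|z-z'\|.$$

So the orthogonal projection of this piece of $F_I(x)$ to $\ker M$ has a $2$-Lipschitz inverse, and the piece has measure at most a dimensional constant. At most $C(R/r)^m$ such balls cover $F_I(x)\cap R\mathbb B$. Thus $\mathcal H^{m-|I|}(F_I(x)\cap R\mathbb B)=O(e^{\varepsilon R^2})$ for every $\varepsilon>0$, uniformly in $x$. Summing over shells of unit width gives $\tau(R)\to0$.

In case 3, restrict $x$ to a closed ball in $U$ around $\bar x$. The minimum of $J_I^2$ over such $x$ and over $z\in F_I(x)\cap R\mathbb B$ is, where defined, a positive semialgebraic function of $R$. For large $R$ it is bounded below by a power of $1/R$, so case 2 applies. □

The hypotheses of [4, Theorem 3.1] fall under case 1. For the standard Gaussian law, the growth allowed in case 1 is the little-$o$ form of that in [13, Definition 3]. The borderline rate admitted there is not covered by this lemma.

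### 2.3 Triangulations

Call a finite family $(a_j)_{j\in A}$ *uniform of rank $k$* if it spans a $k$-dimensional space $E$ and any $k$ of its members are independent. For $\beta\in\mathbb R^A$ put

$$P(\beta):=\{u\in E\mid\langle a_j,u\rangle\le\beta_j\ (j\in A)\}.$$

Let $\mathcal S(A,\beta)$ be the collection of active index sets at the vertices of $P(\beta)$. We call its members *cells* and write $u_C$ for the vertex with cell $C$. Each $k$-subset of $A$ lies in at most one cell.

Call $\beta$ *trivial* if the hyperplanes $\langle a_j,u\rangle=\beta_j$ have a common point. Then $\mathcal S(A,\beta)=\{A\}$. Otherwise all cells are proper subsets of $A$.

We define collections of families of $k$-subsets by induction on $|A|$. If $|A|=k$, the only member of $\mathcal T(A)$ is $\{A\}$. Further,

$$\mathcal T(A,\beta):=\Big\{\bigcup_{C\in\mathcal S(A,\beta)}T_C\ \Big|\ T_C\in\mathcal T(C)\Big\},\qquad \mathcal T(A):=\bigcup_{\beta\text{ nontrivial}}\mathcal T(A,\beta)\quad\text{if }|A|>k.$$

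Thus $\mathcal T(A,\beta)\subseteq\mathcal T(A)$, with equality for trivial $\beta$. If $P(\beta)$ is empty, $\mathcal T(A,\beta)$ consists of the empty family. These collections do not change when a linear isomorphism is applied to the $a_j$.

The nonempty members of $\mathcal T(A)$ are the recursively regular triangulations of Jaume and Rote [15], in their version for vector configurations. This class is in general larger than that of regular triangulations. We only use the definition above. The following lemma explains why these families arise from nonlinear systems.

**Lemma 2.2** *Let $(a_j)_{j\in A}$ be uniform of rank $k$ in $\mathbb R^k$. For $s\in\mathbb N$ let $\psi^s=(\psi_j^s)_{j\in A}$ be $C^1$ on a fixed ball around $0$, with $\nabla\psi_j^s(u^s)\to a_j$ whenever $u^s\to0$. For each $k$-subset $I\subseteq A$, let $u_I^s\to0$ satisfy*

$$\psi_i^s(u_I^s)=0\quad(i\in I),\qquad \psi_j^s(u_I^s)\ne0\quad(j\in A\setminus I).$$

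*Then $T^s:=\{I\mid\psi^s(u_I^s)\le0\}$ belongs to $\mathcal T(A)$ for large $s$. If also $\psi^s(0)/t_s\to-\beta$ with $t_s\downarrow0$, then $T^s\in\mathcal T(A,\beta)$ for large $s$.*

**Proof.** We use induction on $|A|$, the case $|A|=k$ being clear. It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

Suppose first that $v^s\to0$, $0<r_s\to0$ and $\psi^s(v^s)/r_s\to-\beta$ with $\beta$ nontrivial. Let $u_I(\beta)$ solve $\langle a_i,u\rangle=\beta_i$, $i\in I$. The mean value theorem gives

$$\frac{u_I^s-v^s}{r_s}\to u_I(\beta),\qquad \frac{\psi_j^s(u_I^s)}{r_s}\to\langle a_j,u_I(\beta)\rangle-\beta_j.$$

If $u_I(\beta)\notin P(\beta)$, then $I\notin T^s$ for large $s$. Otherwise $u_I(\beta)$ is a vertex with a cell $C\supseteq I$, and the inequalities outside $C$ are strict at $u_I^s$ for large $s$. So $T^s$ is eventually the union, over the cells $C$, of the corresponding families of the subsystems $(\psi_j^s)_{j\in C}$. The cells are proper subsets of $A$. By induction, $T^s\in\mathcal T(A,\beta)$ for large $s$.

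For the first assertion, fix a $k$-subset $I_0$ and take $v^s:=u_{I_0}^s$ and $r_s:=\|\psi^s(v^s)\|>0$. Each $\psi_j^s$ has a zero tending to $0$, so $r_s\to0$. Along a subsequence, $\psi^s(v^s)/r_s\to-\beta$ with $\|\beta\|=1$ and $\beta_i=0$ for $i\in I_0$. Such a $\beta$ is nontrivial, and the preceding argument applies.

For the second assertion, take $v^s:=0$ and $r_s:=t_s$ if $\beta$ is nontrivial. If $\beta$ is trivial, use the first assertion. □

The next identity is a form of the cocircuit equations for triangulations [11].

**Lemma 2.3** *Let $(a_j)_{j\in A}$ be uniform of rank $k$, and let $B\subseteq A$ have $k-1$ elements. Choose a unit vector $e_B\in E$ orthogonal to all $a_i$, $i\in B$, and put $\sigma_j:=\operatorname{sign}\langle a_j,e_B\rangle$ for $j\in A\setminus B$. Let $\sigma(A,B)$ be the common value of the $\sigma_j$ if they agree, and $0$ otherwise. Then*

$$\sum_{j:\,B\cup\{j\}\in T}\sigma_j=\sigma(A,B)\qquad\text{for all }T\in\mathcal T(A).$$

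**Proof.** This is clear for $|A|=k$. Otherwise $T\in\mathcal T(A,\beta)$ with $\beta$ nontrivial. By induction, the left-hand side is the sum of $\sigma(C,B)$ over the cells $C\supseteq B$.

These cells correspond to the endpoints of the interval in which $P(\beta)$ meets the line $\{u\mid\langle a_i,u\rangle=\beta_i,\ i\in B\}$, oriented by $e_B$. If the interval has positive length, an upper endpoint contributes $1$ and a lower endpoint contributes $-1$. If it is a single point, that point contributes $0$.

When all $\sigma_j$ agree, the interval is a half-line and the sum is their common value. Otherwise the interval is bounded or empty and the sum is $0$. □

## 3 Bouligand and Clarke Jacobians of $D^{k-1}\varphi$

In this section, (RkCQ) and the tail condition hold on $U$. We first introduce the sets appearing in Theorem 3.1. We then identify the limits of the face measures, treat compactly supported $f$ by smoothing, and finally remove the restriction on the support.

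Let $\Sigma(x)$ be the set of $z\in K(x)$ at which the active gradients $a_j(x,z)$ have rank exactly $k$. At such a point they form a uniform family. For $z\in\Sigma(x)$ and $h\in\mathbb R^n$ put

$$\mathcal T(x,z,h):=\mathcal T\big(\mathcal I(x,z),(-\langle c_j(x,z),h\rangle)_j\big),\qquad H_T(x,z):=\sum_{I\in T}\frac{w_I^k(x,z)}{J_I(x,z)}.$$

Define

$$\Gamma(x):=\sum_{1\le|I|<k}\int w_I^k\,d\nu_I^x,$$

$$G(x,h):=\Gamma(x)+\int_{\Sigma(x)}\operatorname{Co}\{H_T(x,z)\mid T\in\mathcal T(x,z,h)\}\,d\mathcal H^{m-k}(z).\tag{5}$$

The last integral is the set of integrals of measurable selections. It is $\{0\}$ if $\Sigma(x)$ is empty, as happens for $k>m$. Selections exist, because the condition $T\in\mathcal T(A,\beta)$ is semialgebraic in $(a_j)$ and $\beta$. They are dominated by the integrable function $\sum_{|I|=k}\mathbf 1_{F_I(x)}W_I/J_I$. By weak compactness in $L^1$ and Mazur's lemma, $G(x,h)$ is a nonempty compact convex set. Clearly $G(x,h)\subseteq G(x,0)$.

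The points where the active gradients have rank greater than $k$ lie in finitely many $C^1$ manifolds of dimension $m-k-1$. Hence, for $|I|=k$, the measure $\nu_I^x$ is concentrated on $\Sigma(x)$.

Call $b\in\mathbb R^p$ *generic for $x$* if, whenever $|I|=k$ and $j\notin I$, the set

$$\{z\mid J_I(x,z)>0,\ g_i(x,z)=b_i\ (i\in I\cup\{j\})\}$$

is $\mathcal H^{m-k}$-null. For fixed $(b_i)_{i\in I}$ and varying $b_j$, these are disjoint subsets of a manifold of dimension $m-k$, so only countably many have positive measure. Therefore, for each $x$, almost every $b$ is generic.

Below, convergence of measures is tested against continuous functions with compact support, and $\mathbf 1_T$ denotes the incidence vector of a family $T$ of $k$-sets.

**Lemma 3.1** *Let $x\in U$ and $(x_s,b_s)\to(x,0)$, and put $\nu_I^s:=\nu_I^{x_s,b_s}$.*

1. *If $|I|<k$, then $\nu_I^s\to\nu_I^x$. If $|I|=k$, every subsequence has a further subsequence along which $\nu_I^s\to\lambda_I\nu_I^x$, where $\lambda_I$ is measurable, takes values in $[0,1]$ and vanishes off $F_I(x)$.*
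2. *Suppose that the latter convergence holds for all $|I|=k$, that $b_s$ is generic for $x_s$, and that $x_s=x+t_sh_s$ with $t_s\downarrow0$, $h_s\to h$ and $b_s/t_s\to0$. Then*
$$(\lambda_I(z))_{|I|=k}\in\operatorname{Co}\{\mathbf 1_T\mid T\in\mathcal T(x,z,h)\}\quad\text{for }\mathcal H^{m-k}\text{-almost all }z\in\Sigma(x).$$

**Proof.** A point outside $F_I(x)$ has a neighbourhood missed by $F_I(x_s,b_s)$ for large $s$. Near $z_0\in F_I(x)$, use orthogonal coordinates $z=(u,y)$, with $u$ in the span of the $a_i(x,z_0)$, $i\in I$. The implicit function theorem provides a product of open balls $Q_u\times Q_y$ around $z_0$ with the following property. For $(x',b)$ near $(x,0)$, the solutions of $g_I(x',z)=b_I$ in this product form the graph of a $C^1$ function $u_I(x',b,y)$ over $Q_y$.

Let $\chi_I^s(y)$ be the indicator of $g(x_s,u_I(x_s,b_s,y),y)\le b_s$, and let $\chi_I$ be the corresponding indicator for $(x,0)$. For continuous $\zeta$ with compact support in the product, the area formula gives

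$$\int\zeta\,d\nu_I^s=\int_{Q_y}\frac{\zeta(u,y)}{|\det D_ug_I(x_s,u,y)|}\bigg|_{u=u_I(x_s,b_s,y)}\chi_I^s(y)\,dy.\tag{6}$$

The quotient converges uniformly as $s\to\infty$. Moreover, $\chi_I^s(y)\to\chi_I(y)$ unless $(u_I(x,0,y),y)$ belongs to some $F_{I\cup\{j\}}(x)$ with $j\notin I$.

If $|I|<k$, then (RkCQ) places these exceptional faces in manifolds of dimension $m-|I|-1$. Hence $\chi_I^s\to\chi_I$ almost everywhere. If $|I|=k$, then $(\chi_I^s)$ has weak* cluster points in $L^\infty(Q_y)$, and all of them lie between $0$ and $\chi_I$. A partition of unity and a diagonal argument prove statement 1.

For statement 2, let $z_0\in\Sigma(x)$ have active set $A$. All $k$-subsets of $A$ span the same space at $z_0$. We may therefore use one product $Q_u\times Q_y$ for all of them, and choose it so that the constraints outside $A$ are strict on it for large $s$. By (6), $\chi_I^s$ converges weak* to $y\mapsto\lambda_I(u_I(x,0,y),y)$.

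Let $Y$ be the set of $y\in Q_y$ for which some point $z(y)=(u,y)$ of the product lies in $\Sigma(x)$ and has active set $A$. Necessarily $u=u_I(x,0,y)$ for all $k$-subsets $I\subseteq A$. For $y\in Y$ put

$$\psi_j^s(v):=g_j(x_s,u+v,y)-b_{s,j}\quad(j\in A),\qquad u_I^s:=u_I(x_s,b_s,y)-u.$$

The limiting gradients are $\nabla_ug_j(x,z(y))$. They are the images of the $a_j(x,z(y))$ under a projection which is injective on their $k$-dimensional span, since $D_ug_I$ is invertible. So they define the same collections $\mathcal T(A,\beta)$. Furthermore,

$$\psi_j^s(0)/t_s\to\langle c_j(x,z(y)),h\rangle.$$

By genericity, for almost every $y\in Y$ we have $\psi_j^s(u_I^s)\ne0$ for all large $s$, all $I$ and all $j\in A\setminus I$. For these $y$, Lemma 2.2 gives

$$(\chi_I^s(y))_I\in\{\mathbf 1_T\mid T\in\mathcal T(x,z(y),h)\}\qquad\text{for all large }s.$$

By Mazur's lemma, suitable convex combinations of the tails of $((\chi_I^s)_I)_s$ converge almost everywhere to the weak* limit. Since $\lambda_I(z(y))=0$ for $I\not\subseteq A$, the assertion holds at $z(y)$ for almost every $y\in Y$. Countably many sets of the form $\{z(y)\mid y\in Y\}$ cover $\Sigma(x)$. □

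For $\rho>0$ define the open set

$$O(x,h,\rho):=\{x+th'\mid 0<t<\rho,\ \|h'-h\|<\rho\}.$$

**Lemma 3.2** *Replace $f$ by any compactly supported $C^{k-1}$ function, of arbitrary sign, and let $\varphi(x):=\int_{K(x)}f\,dz$. Then $\varphi\in C^{k-1}(U)$, and*

$$D^l\varphi(x)=\sum_{1\le|I|\le l}\int w_I^l\,d\nu_I^x\qquad(1\le l<k).\tag{7}$$

*The map $\Phi:=D^{k-1}\varphi$ is locally Lipschitz. For all $x\in U$, $h\in\mathbb R^n$ and $\eta>0$ there is $\rho>0$ such that*

$$D\Phi(x')\in G(x,h)+\eta\mathbb B\qquad\text{for almost all }x'\in O(x,h,\rho).\tag{8}$$

**Proof.** Let $\delta_\varepsilon$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, and let $\theta_\varepsilon(t):=\int_t^\infty\delta_\varepsilon$. Put

$$S_I^\varepsilon[w](x):=\int w\prod_{i\in I}\delta_\varepsilon(g_i)\prod_{j\notin I}\theta_\varepsilon(g_j)\,dz,\qquad\varphi_\varepsilon:=S_\emptyset^\varepsilon[f].$$

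All weights vanish for $z\notin\operatorname{supp}f$. Let $x$ range over a compact subset of $U$, let $\varepsilon$ be small, and let $|I|\le k$. By (RkCQ) and compactness, the integrands below then have compact support inside $\{J_I>0\}$.

We differentiate and integrate by parts along $V_I^h$, as in the volume integral formulae of [17, 20]. Write differentiation in direction $h$ as

$$\big(\langle h,\nabla_x\rangle+\langle V_I^h,\nabla_z\rangle\big)-\langle V_I^h,\nabla_z\rangle.$$

The operator in parentheses sends $g_j$ to $d_{I,j}^h$. It therefore annihilates $\delta_\varepsilon(g_i)$ for $i\in I$ and sends $\theta_\varepsilon(g_j)$ to $-\delta_\varepsilon(g_j)d_{I,j}^h$. Integrating the remaining term by parts gives, for $w=w_I^l$ and $|I|\le l<k$,

$$DS_I^\varepsilon[w]\,h=S_I^\varepsilon\big[(D_xw)h+\operatorname{div}_z(wV_I^h)\big]-\sum_{j\notin I}S^\varepsilon_{I\cup\{j\}}[d_{I,j}^hw].$$

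For $I=\emptyset$ the first term is zero and no derivative of $f$ is needed. By (3), it follows that $D^l\varphi_\varepsilon=\sum_{|I|\le l}S_I^\varepsilon[w_I^l]$ for $0\le l\le k$. The coarea formula and Fubini's theorem turn this into

$$D^l\varphi_\varepsilon(x)=\int\Psi^l(x,b)\prod_{j=1}^p\delta_\varepsilon(b_j)\,db,\qquad\Psi^l(x,b):=\sum_{|I|\le l}\int w_I^l(x,\cdot)\,d\nu_I^{x,b}.\tag{9}$$

If $(x_s,b_s)\to(x,0)$, then $w_I^l(x_s,\cdot)\to w_I^l(x,\cdot)$ uniformly on a neighbourhood of $F_I(x)\cap\operatorname{supp}f$. This neighbourhood contains $F_I(x_s,b_s)\cap\operatorname{supp}f$ for large $s$. By Lemma 3.1 (1.), $\Psi^l$ is therefore continuous at every $(x,0)$ for $l<k$, and $\Psi^k$ is bounded near every $(x,0)$.

Consequently $D^l\varphi_\varepsilon\to\Psi^l(\cdot,0)$ locally uniformly for $l<k$, while $D^k\varphi_\varepsilon$ stays locally bounded as $\varepsilon\downarrow0$. Since $\Psi^0(\cdot,0)=\varphi$, this proves (7) and the regularity assertions. It also shows that $D^k\varphi_\varepsilon\to D\Phi$ locally weak* in $L^\infty$.

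Now fix $x$, $h$ and $\eta$. We claim that, for some $\rho>0$,

$$\Psi^k(x+th',b)\in G(x,h)+\eta\mathbb B\tag{10}$$

whenever $0<t<\rho$, $\|h'-h\|<\rho$, $\|b\|_\infty\le\rho t$ and $b$ is generic for $x+th'$. Otherwise there is a sequence violating (10) to which, after passing to a subsequence, both parts of Lemma 3.1 apply. Along it, $\Psi^k$ converges to

$$\Gamma(x)+\int_{\Sigma(x)}\sum_{|I|=k}\lambda_I\frac{w_I^k}{J_I}\,d\mathcal H^{m-k}\in G(x,h),$$

a contradiction.

Fix $t\in(0,\rho)$. The set $G(x,h)+\eta\mathbb B$ is closed and convex, and almost every $b$ is generic. By (9) and (10), for small $\varepsilon$ this set contains the values of $D^k\varphi_\varepsilon$ on the ball $\{x+th'\mid\|h'-h\|<\rho\}$. It therefore contains the values of the weak* limit $D\Phi$ almost everywhere on that ball. Countably many of these balls cover $O(x,h,\rho)$. □

We can now prove the main result.

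**Theorem 3.1** *Assume (2), and let (RkCQ) and the tail condition hold on $U$. Then $\varphi$ is of class $C^{k-1}$, formula (7) holds, and $\Phi:=D^{k-1}\varphi$ is locally Lipschitz. Moreover, the following statements hold at every $x\in U$, with $G$ as in (5).*

1. *The Bouligand and Clarke Jacobians satisfy*
$$\partial^B\Phi(x)\subseteq\bigcup_{\|h\|=1}G(x,h),\qquad\partial^c\Phi(x)\subseteq G(x,0).\tag{11}$$
2. *Every set $G(x,h)$ meets $\partial^B\Phi(x)$, and it contains $D\Phi(x)$ if this derivative exists. In particular, the first inclusion in (11) is an equality if $G(x,h)$ is a singleton for all unit vectors $h$.*
3. *The map $\Phi$ is semismooth at $x$, and*
$$\Phi'(x;h)=M[\cdot,h]\qquad\text{for all }h\in\mathbb R^n\text{ and all }M\in G(x,h).\tag{12}$$

**Proof.** *Step 1: local Lipschitz continuity and (8) imply statements 1 and 2.*

Suppose that $\Phi$ is differentiable at $x'$, and fix $h$ and $\rho$. The mean of $D\Phi$ over the ball with centre $x'+th$ and radius $t\rho$ tends to $D\Phi(x')$ as $t\downarrow0$. To see this, apply the divergence theorem to the difference between $\Phi$ and its affine approximation at $x'$. This difference is $o(t)$ on the ball.

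Applying this observation with centered balls shows that (8) holds at *every* point of differentiability in $O(x,h,\rho)$. Hence

$$\partial^c\Phi(x')\subseteq G(x,h)+\eta\mathbb B\qquad\text{for all }x'\in O(x,h,\rho).\tag{13}$$

Since $x\in O(x,0,\rho)$ and $\eta$ is arbitrary, the second inclusion in (11) follows. Applying the observation at $x'=x$ with arbitrary $h$ shows that $D\Phi(x)\in G(x,h)$ if $D\Phi(x)$ exists.

Now let $x_s\to x$ and $D\Phi(x_s)\to M$. If $x_s=x$ infinitely often, then $M$ lies in every $G(x,h)$. Otherwise $(x_s-x)/\|x_s-x\|$ tends to a unit vector $h$ along a subsequence, and (13) gives $M\in G(x,h)$. This proves the first inclusion in (11).

Finally, given $h$, choose points of differentiability $x_s\in O(x,h,1/s)$. Every cluster point of $D\Phi(x_s)$ lies in $\partial^B\Phi(x)\cap G(x,h)$.

*Step 2: the conclusions of Lemma 3.2 hold for the density $f$.*

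Choose a smooth compactly supported $\chi:\mathbb R^m\to[0,1]$ which equals $1$ on $\mathbb B$. For $R\ge1$, let $\varphi_R$, $\Phi_R$ and $G_R$ be the objects associated with $f_R:=\chi(\cdot/R)f$.

By the Leibniz rule, the weights associated with $f-f_R$, or with $f_{R'}-f_R$ for $R'\ge R$, are bounded for $I\ne\emptyset$ by $CW_I\mathbf 1_{\{\|z\|\ge R\}}$. Here and below, $C$ is independent of $R$, $R'$ and $x$. Apply Lemma 3.2 and Step 1 to $f_{R'}-f_R$. Formula (7) and the second inclusion in (11) give

$$\|D^l(\varphi_{R'}-\varphi_R)\|\le C\tau(R)\quad\text{on }U\qquad(1\le l\le k),$$

almost everywhere if $l=k$. Also $\varphi_R\to\varphi$ uniformly. It follows that $\varphi\in C^{k-1}(U)$, that (7) holds, and that $\Phi-\Phi_R$ is $C\tau(R)$-Lipschitz on every ball in $U$.

The integrands defining $G_R$ and $G$ coincide for $\|z\|<R$. Changing a selection on $\{\|z\|\ge R\}$ therefore gives

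$$G_R(x,h)\subseteq G(x,h)+C\tau(R)\mathbb B.$$

Thus (8) for $\Phi_R$, with $R$ large and $\eta/2$ in place of $\eta$, implies (8) for $\Phi$. Statements 1 and 2, and also (13), now follow from Step 1.

*Step 3: semismoothness.*

We show that $H_T(x,z)[\cdot,h]$ is the same for all $T\in\mathcal T(x,z,h)$. Write $T=\bigcup_CT_C$, where $C$ runs over the cells for $\beta_j=-\langle c_j,h\rangle$. Fix a cell $C$ and a subset $B\subseteq C$ with $k-1$ elements, and let $e_B$ be as in Lemma 2.3.

We have $\langle a_j,u_C\rangle=-\langle c_j,h\rangle$ for $j\in C$, and hence $u_C-V_B^h=\langle u_C,e_B\rangle e_B$. For $j\in C\setminus B$ it follows that

$$d_{B,j}^h=-\langle u_C,e_B\rangle\langle a_j,e_B\rangle,\qquad J_{B\cup\{j\}}=J_B\,|\langle a_j,e_B\rangle|.$$

For $|I|=k$, only the last term of (3) contributes to $w_I^k$. Grouping these terms according to $B$ and using Lemma 2.3, we obtain

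$$\sum_{I\in T_C}\frac{w_I^k[\cdot,h]}{J_I}=\sum_{\substack{B\subseteq C\\|B|=k-1}}\sigma(C,B)\,\langle u_C,e_B\rangle\,\frac{w_B^{k-1}[\cdot]}{J_B}.$$

The right-hand side does not depend on $T_C$. So $M[\cdot,h]$ has the same value for all $M\in G(x,h)$. By (13), $M'[\cdot,h']$ tends to this value as $t\downarrow0$ and $h'\to h$ with $M'\in\partial^c\Phi(x+th')$. This proves semismoothness and (12). □

## 4 Differentiability of $\varphi$ and its first-order subdifferentials

The following consequence extends the differentiability criteria of [4, Section 4] to every order.

**Corollary 4.1** *Under the assumptions of Theorem 3.1, suppose that*

$$\{z\in K(x)\mid|\mathcal I(x,z)|>k\}\quad\text{is }\mathcal H^{m-k}\text{-null}.\tag{14}$$

*Then $D^{k-1}\varphi$ is strictly differentiable at $x$, and (7) also holds there for $l=k$. If (14) holds for all $x\in U$, then $\varphi\in C^k(U)$. Condition (14) follows from (R(k+1)CQ) at $x$.*

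**Proof.** Under (14), $G(x,0)$ is the singleton given by the right-hand side of (7) with $l=k$. A locally Lipschitz map is strictly differentiable wherever its Clarke Jacobian is a singleton, and it is $C^1$ if this holds on an open set [10, Proposition 2.2.4 and its Corollary]. Under (R(k+1)CQ), the set in (14) lies in finitely many manifolds of dimension $m-k-1$. □

We now take $k=1$ and put

$$Z(x):=\int_{\Sigma(x)}\operatorname{Co}\Big\{-f(z)\frac{\nabla_xg_j(x,z)}{\|\nabla_zg_j(x,z)\|}\ \Big|\ j\in\mathcal I(x,z)\Big\}\,d\mathcal H^{m-1}(z).$$

**Theorem 4.1** *Let the assumptions of Theorem 3.1 hold with $k=1$. Suppose that, for $x\in U$ and $z\in K(x)$, no two active gradients $a_j(x,z)$ are negative multiples of each other. Then, for all $x\in U$,*

$$\partial^c\varphi(x)=Z(x),\qquad\operatorname{cl}\operatorname{ext}Z(x)\subseteq\partial^M\varphi(x)=\partial^B\varphi(x)\subseteq\operatorname{bd}Z(x).\tag{15}$$

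*Here $\operatorname{ext}$ denotes the extreme points and $\operatorname{bd}$ the boundary in $\mathbb R^n$. All these assumptions hold near $\bar x$ in case 1 of Lemma 2.1, and hence under the hypotheses of [4, Theorem 3.1].*

**Proof.** At $z\in\Sigma(x)$ the active gradients are positive multiples of each other, so $P(\beta)$ is a half-line. Thus $\mathcal T(x,z,h)$ consists of the families $\{\{j\}\}$ for which $j\in\mathcal I(x,z)$ minimizes $-\langle c_j,h\rangle/\|a_j\|$.

It follows that $G(x,0)=Z(x)$ and that every element of $G(x,h)$ minimizes $\langle\cdot,h\rangle$ over $Z(x)$. By (11), $\partial^B\varphi(x)\subseteq\operatorname{bd}Z(x)$ and $\partial^c\varphi(x)\subseteq Z(x)$. Since every $G(x,h)$ meets $\partial^c\varphi(x)$, the compact convex sets $\partial^c\varphi(x)$ and $Z(x)$ have the same support function and coincide. The compact set $\partial^B\varphi(x)$ has convex hull $Z(x)$, so it contains $\operatorname{cl}\operatorname{ext}Z(x)$.

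If $v$ is a Fréchet subgradient at $x'\in U$, then (12) gives

$$\langle v,h\rangle\le\varphi'(x';h)=\min_{v'\in Z(x')}\langle v',h\rangle\qquad\text{for all }h.$$

This forces $Z(x')=\{v\}$, so $\varphi$ is differentiable at $x'$ with gradient $v$. Conversely, every gradient is a Fréchet subgradient. Hence $\partial^M\varphi=\partial^B\varphi$. The last assertion follows from (4). □

**Remark 4.1** In the setting and notation of [4], the substitution $z=\hat\rho(x,v)Lv$ transforms $f\|a_j\|^{-1}d\mathcal H^{m-1}$ into $\chi(\hat\rho)\langle a_j,Lv\rangle^{-1}d\mu_\zeta$. So $Z(x)$ is exactly the right-hand side of [4, (23)], and that inclusion is an equality. This equality is closely related to the exact formulae of [2, 12]. The relations in (15) between limiting gradients and their convex hull are familiar from the theory of semiconcave functions [9].

**Example 4.1** Let $\xi$ be standard Gaussian in $\mathbb R^2$ and let $g_{1,2}(x,z)=z_1-1\pm(x_1+x_2z_2)$. The hypotheses of [4, Theorem 3.1] hold at $x=0$, and $\Sigma(0)$ is the line $z_1=1$. For $h\ne0$, the function $h_1+h_2z_2$ is nonzero almost everywhere on this line. So $G(0,h)$ consists of the single vector

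$$-N'(1)\,\mathbb E\big[\operatorname{sign}(h_1+h_2\xi_2)\,(1,\xi_2)\big].$$

Theorems 3.1 and 4.1 give

$$\partial^M\varphi(0)=\big\{\pm N'(1)\,(1-2N(t),\,2N'(t))\ \big|\ t\in[-\infty,\infty]\big\}.$$

This is a closed curve. Any convex upper estimate also contains the region it encloses.

## 5 Linear random inequality systems

Let $\xi$ be nondegenerate Gaussian, let $a_1,\dots,a_p\in\mathbb R^m$ be fixed nonzero vectors, and consider

$$\varphi(x)=\mathbb P(\langle a_j,\xi\rangle\le x_j,\ j=1,\dots,p),\qquad x\in\mathbb R^p.\tag{16}$$

Let $\mathcal D$ be the set of $h\in\mathbb R^p$ such that the system $\langle a_j,u\rangle=h_j$, $j\in C$, has no solution whenever $C$ indexes $k+1$ linearly dependent rows. It is the complement of finitely many proper subspaces.

**Theorem 5.1** *Suppose that (RkCQ) holds for (16) at the point $\bar x$.*

1. *Near $\bar x$, the map $\Phi=D^{k-1}\varphi$ exists and is Lipschitz and semismooth. For $h\in\mathcal D$ the sets $G(\bar x,h)$ are singletons, only finitely many of them are distinct, and*
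$$\partial^B\Phi(\bar x)=\bigcup_{h\in\mathcal D}G(\bar x,h).\tag{17}$$
2. *The function $\varphi$ is of class $C^k$ on a neighbourhood of $\bar x$ if and only if (R(k+1)CQ) holds at $\bar x$.*

**Proof.** The sets $\{x\mid F_I(x)\ne\emptyset\}$ are projections of polyhedra and hence closed. So (RkCQ) holds near $\bar x$, and Theorem 3.1 applies by Lemma 2.1 (3.).

Let $h\in\mathcal D$, let $x$ be near $\bar x$, and let $z\in\Sigma(x)$ have active set $A$. All cells of $\mathcal S(A,h_A)$ have $k$ elements, so this family is the only member of $\mathcal T(x,z,h)$. Hence $G(x,h)$ is a singleton. It depends on $h$ only through the finitely many families $\mathcal S(A,h_A)$. Theorem 3.1 (2.) gives the inclusion $\supseteq$ in (17).

For the converse, let $x_s\to\bar x$ and $D\Phi(x_s)\to M$. Fix $h\in\mathcal D$. By Theorem 3.1 (2.), $G(x_s,h)=\{D\Phi(x_s)\}$. By (8), arbitrarily near $x_s$ there are points of $\bar x+\mathcal D$ at which the derivative is arbitrarily close to $D\Phi(x_s)$. So we may assume that $x_s-\bar x\in\mathcal D$.

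We claim that $b=0$ is generic for $x_s$ when $s$ is large. A system of $k+1$ independent equations has an $\mathcal H^{m-k}$-null solution set. If a dependent system $\langle a_j,z\rangle=x_{s,j}$, $j\in C$, with $|C|=k+1$ were solvable for infinitely many $s$, it would also be solvable with right-hand side $\bar x$. Subtraction would contradict $x_s-\bar x\in\mathcal D$. This proves the claim, and Corollary 4.1 gives

$$D\Phi(x_s)=\sum_{1\le|I|\le k}\int w_I^k\,d\nu_I^{x_s}.$$

Pass to a subsequence along which, for every active set $A$ occurring on $\Sigma(\bar x)$, the family $\mathcal S(A,(x_s-\bar x)_A)$ is constant. Let $\bar h$ be one of the remaining vectors $x_s-\bar x$. In the proof of Lemma 3.1 we now have $\psi_j^s(v)=\langle a_j,v\rangle-(x_s-\bar x)_j$. So $(\chi_I^s(y))_I$ is the incidence vector of $\mathcal S(A,\bar h_A)$, and so is its limit. The tail condition allows us to pass to the limit in the integrals, which gives $M\in G(\bar x,\bar h)$.

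In statement 2, sufficiency follows from statement 1 with $k+1$ in place of $k$. Suppose that (R(k+1)CQ) fails. Then some $\bar z\in K(\bar x)$ has a dependent active set $I\cup\{j\}$ with $|I|=k$. Increase all coordinates of $\bar x$ outside this set by an arbitrarily small amount, and call the result $\hat x$. The corresponding constraints are then strict at $\bar z$.

Put $\mu(x):=\int f\,d\nu_I^x$. The coarea formula gives

$$\varphi(x)=\int_{t\le x_I}\mu(t,x_{I^c})\,dt.$$

Thus $\mu$ is the distributional mixed derivative of $\varphi$ in the $k$ variables $x_i$, $i\in I$.

On the affine space $\{z\mid\langle a_i,z\rangle=x_i,\ i\in I\}$, the function $\langle a_j,z\rangle$ has a constant value $\ell(x_I)$. Here $\ell$ is linear and $\ell(\hat x_I)=\hat x_j$. So $\mu(x)=0$ when $x_j<\ell(x_I)$. For $x$ near $\hat x$ with $x_j>\ell(x_I)$, the face $F_I(x)$ contains all points of that affine space in a fixed ball around $\bar z$. Hence $\mu$ is bounded below there by a positive constant. Therefore $\mu$ does not agree almost everywhere with a continuous function near $\hat x$, and $\varphi$ is not $C^k$ there. □

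For $k=1$ and $\bar x>0$, Theorem 4.1 shows that (17) is an exact formula for the Mordukhovich subdifferential, which is estimated from above in [4, Theorem 6.1]. Statement 2 determines the orders of smoothness between the $C^1$ criterion of [4, Corollary 5.1] and the $C^\infty$ criterion of [14]. It parallels the classical description of the smoothness of box splines by ranks of subfamilies [8].

## 6 Sharpness of the estimate

By Theorem 4.1, the Clarke estimate in (11) is exact for $k=1$ when there are no opposite active gradients. We do not assert equality for every system when $k\ge2$. However, equality is attained for every order and every uniform family of normals, and every member of $\mathcal T(A)$ occurs.

**Proposition 6.1** *Let $(a_j)_{j\in A}$, $A=\{1,\dots,p\}$, be uniform of rank $k$ in $\mathbb R^k$, and let $\xi$ be nondegenerate Gaussian in $\mathbb R^k$. There is a compactly supported $C^\infty$ map $\gamma(t,z)$, vanishing to infinite order at $t=0$, such that the system*

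$$g_j((x,t),z)=\langle a_j,z\rangle-x_j-\gamma_j(t,z)\qquad(j\in A)$$

*satisfies the assumptions of Theorem 3.1 near $(x,t)=0$, and*

$$\Gamma(0)+H_T(0,0)\in\partial^B\Phi(0)\qquad\text{for all }T\in\mathcal T(A).$$

*Consequently $\partial^c\Phi(0)=G(0,0)$.*

**Proof.** If $\gamma:\mathbb R^k\to\mathbb R^A$ is small in $C^1$, then for each $k$-subset $I$ the equations $\langle a_i,u\rangle=\gamma_i(u)$, $i\in I$, have a unique solution $u_I$, which depends continuously on $\gamma$. Say that $\gamma$ *realizes* $T$ if $u_I$ satisfies all remaining inequalities $\langle a_j,u\rangle\le\gamma_j(u)$ strictly for $I\in T$, and violates one of them for $I\notin T$.

We claim that each $T\in\mathcal T(A)$ is realized by smooth maps supported in an arbitrarily small ball around $0$ and arbitrarily small in any given $C^r$ norm. For $|A|=k$ take $\gamma=0$. Otherwise write $T=\bigcup_{C\in\mathcal S(A,\beta)}T_C$ with $\beta$ nontrivial. Let $\chi$ be a smooth cutoff, supported in the given ball and equal to $1$ near $0$. For small $\varepsilon>0$, the solutions belonging to $\varepsilon\chi\beta$ are the points $\varepsilon u_I(\beta)$, and they lie in the interior of $\{\chi=1\}$.

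By induction, choose maps $\gamma^C$ realizing $T_C$, and extend them by zero components outside $C$. Put

$$\gamma:=\varepsilon\chi\beta+\sum_C\gamma^C(\cdot-\varepsilon u_C).$$

Take the supports and norms of the $\gamma^C$ small enough. Then, near $\varepsilon u_C$, the subsystem indexed by $C$ is a translate of the one defined by $\gamma^C$, and the other inequalities are strict. The solutions $u_I$ with $I$ in no cell remain infeasible. Hence $\gamma$ realizes $T$, which proves the claim.

Let the sequence $(T^s)$ run through each member of $\mathcal T(A)$ infinitely often. Choose smooth functions $\kappa_s$ with disjoint compact supports in $(0,2)$ and $\kappa_s(1/s)=1$. Choose $\gamma^s$ supported in $\mathbb B$ and realizing $T^s$, so small that $\kappa_s(t)\gamma^s(z)$ has $C^s$ norm at most $\varepsilon2^{-s}$. Then

$$\gamma(t,z):=\sum_s\kappa_s(t)\gamma^s(z)$$

is smooth and vanishes to infinite order at $t=0$. For small $\varepsilon$, all $J_I$ with $|I|\le k$ are bounded away from zero, so Lemma 2.1 (2.) applies.

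At $(x,t)=(0,1/s)$ no feasible point has more than $k$ active constraints. By Corollary 4.1,

$$D\Phi(0,1/s)=\Gamma(0,1/s)+\sum_{I\in T^s}\frac{w_I^k}{J_I}\big((0,1/s),u_I^s\big),$$

where the solutions $u_I^s$ belonging to $\gamma^s$ tend to $0$. The map $\Gamma$ is continuous by Lemma 3.1 (1.) and the tail condition. Along the indices with $T^s=T$, the derivatives therefore converge to $\Gamma(0)+H_T(0,0)$. Since $\Sigma(0)=\{0\}$, the convex hull of these limits is $G(0,0)$. Together with (11), this proves the equality. □

## References

[1] W. van Ackooij, C. Chiu, W. de Oliveira, and P. Pérez-Aros. Lipschitz gradient guarantees for probability functions and a new algorithm for probability maximization. Preprint, Optimization Online, 2026.

[2] W. van Ackooij, C. Geiersbach, and H. Zidani. Subdifferential formulas and optimality conditions for probust and robust PDE-constrained optimization. arXiv:2612.09695, 2026.

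[3] W. van Ackooij and R. Henrion. Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. *SIAM Journal on Optimization*, 24:1864–1889, 2014.

[4] W. van Ackooij and R. Henrion. (Sub-) Gradient formulae for probability functions of random inequality systems under Gaussian distribution. WIAS Preprint No. 2230, Berlin, 2016.

[5] W. van Ackooij and J. Malick. Second-order differentiability of probability functions. *Optimization Letters*, 11:179–194, 2017.

[6] W. van Ackooij and P. Pérez-Aros. Gradient formulae for probability functions depending on a heterogenous family of constraints. *Open Journal of Mathematical Optimization*, 2, article 7, 2021.

[7] W. van Ackooij, P. Pérez-Aros, and C. Soto. Probability functions generated by set-valued mappings: a study of first order information. arXiv:2304.09932, 2023.

[8] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines*. Springer, New York, 1993.

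[9] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, Boston, 2004.

[10] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[11] J. A. De Loera, S. Hoşten, F. Santos, and B. Sturmfels. The polytope of all triangulations of a point configuration. *Documenta Mathematica*, 1:103–119, 1996.

[12] C. Geiersbach and R. Henrion. Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form. arXiv:2306.03965, 2023.

[13] A. Hantoute, R. Henrion, and P. Pérez-Aros. Subdifferential characterization of probability functions under Gaussian distribution. *Mathematical Programming*, 174:167–194, 2019. Numbering as in arXiv:1705.10160.

[14] R. Henrion and W. Römisch. Lipschitz and differentiability properties of quasi-concave and singular normal distribution functions. *Annals of Operations Research*, 177:115–125, 2010.

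[15] R. Jaume and G. Rote. Recursively-regular subdivisions and applications. arXiv:1310.4372, 2013.

[16] A. I. Kibzun and S. Uryas'ev. Differentiability of probability function. *Stochastic Analysis and Applications*, 16:1101–1128, 1998.

[17] K. Marti. Differentiation of probability functions: The transformation method. *Computers and Mathematics with Applications*, 30:361–382, 1995.

[18] L. Qi and J. Sun. A nonsmooth version of Newton's method. *Mathematical Programming*, 58:353–367, 1993.

[19] E. Raik. The differentiability in the parameter of the probability function and optimization of the probability function via the stochastic pseudogradient method (in Russian). *Izvestiya Akad. Nauk Est. SSR, Phys. Math.*, 24:3–6, 1975.

[20] S. Uryas'ev. Derivatives of probability functions and integrals over sets given by inequalities. *Journal of Computational and Applied Mathematics*, 56:197–223, 1994.
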